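\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\title{\LARGE\bfseries The Fundamental Limit of Independent Learning\\ in Multi-Agent Systems}
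\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent learning (IL) from local states is known to approach the global optimum when the agents' transitions are nearly decoupled. In this paper, we determine what IL can achieve on an arbitrary transition kernel, assuming only that each agent can explore its own states. The benchmark is the \emph{decentralization gap} $\Gamma$: the smallest optimality gap that decentralized policies can guarantee over all additive rewards when the kernel is known. We show that an independent policy iteration algorithm, which does not know the kernel, comes within $\epsilon+\tilde{\mathcal{O}}(\sqrt g)\,\Gamma$ of the centralized optimum with a sample complexity that is $\tilde{\mathcal{O}}(\epsilon^{-2})$ and polynomial in the number of agents. Here $g$ is the size of the groups in which rewards are pooled, so $g=1$ for purely local rewards. In particular, IL converges to the exact optimum whenever $\Gamma=0$, however strongly the agents are coupled. Independent $Q$-learning does not have this property. The proof rests on a converse theorem: if decentralized policies are nearly optimal for every reward, then the advantage functions are nearly additive across agents. We also determine the trade-off between scalability and optimality. With $\exp(\tilde\Theta(p))$ samples, the best possible factor in front of $\Gamma$ is $\tilde\Theta(\sqrt{g/p})$, even for centralized learners.
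\end{abstract}

\section{Introduction}\label{sec:intro}

In cooperative multi-agent reinforcement learning (MARL), the joint state and action spaces grow exponentially with the number of agents. Scalable methods therefore produce decentralized policies, under which each agent acts on what it observes. They differ in how these policies are trained. Centralized training uses the observations of all agents \citep{sunehag,rashid}. In independent learning (IL), each agent learns from its own experience alone \citep{tan}.

IL often competes with centralized training in experiments \citep{dewitt}, and the reason is not well understood. \citet{jin} gave the first finite-sample guarantee of approximate global convergence for independent $Q$-learning (IQL) and independent natural actor-critic (INAC). Their bounds have an error floor proportional to the \emph{dependence level} $\cE$, the distance from the transition kernel to the nearest kernel under which the agents evolve separately. They proposed $\cE$ as the fundamental limit of IL, and they left open the trade-off between scalability and optimality.

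A small dependence level is sufficient for IL, but it need not be necessary. There is one evident necessary condition: good decentralized policies must exist. This condition seems far from sufficient. It says nothing about how to find such policies, and a good joint action can be hidden among exponentially many bad ones. We therefore ask:
\begin{center}
\emph{Can IL achieve global convergence on every system that admits optimal decentralized control?}
\end{center}

We show that it can, provided that the condition is read as a property of the kernel that holds for all rewards. This is also how the guarantees of \citet{jin} are stated. We measure the property by the \emph{decentralization gap} $\Gamma$. Agents never share states or actions, but they may observe the total reward of a group of at most $g$ agents. The case $g=1$ is the model of \citet{jin}, and $g=n$ is the common team reward of $n$ agents. Our contributions are as follows.

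\begin{itemize}
\item \textbf{A Converse Theorem for Decentralized Control.} If advantage functions are sums of local terms, then decentralized policies are optimal. We prove the converse in a stable form (Theorem~\ref{thm:structure}). On any kernel, the advantage function of every local policy is within $\tilde{\mathcal{O}}(\Gamma)$ of a sum of local terms. The hidden factor is logarithmic in $g$ and otherwise independent of $n$.
\item \textbf{Global Convergence of IL up to the Decentralization Gap.} We analyze independent policy iteration (IPI) with a Monte Carlo critic. Its error floor is $\tilde{\mathcal{O}}(\sqrt g)\,\Gamma$, and its sample complexity is $\tilde{\mathcal{O}}(\epsilon^{-2})$ and polynomial in $n$ (Theorem~\ref{thm:ipi}). With local rewards, it matches the best decentralized planner on each kernel up to a factor independent of $n$. In contrast, we give a kernel with $\Gamma=0$ and $\cE\geq 1/4$ on which IQL has an optimality gap of order $n$.
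\item \textbf{The Trade-off Between Scalability and Optimality.} If the members of a group share a random seed, then $\exp(\tilde{\mathcal{O}}(p))$ samples reduce the floor to $\tilde{\mathcal{O}}(\sqrt{g/p})\,\Gamma$ (Theorem~\ref{thm:probe}). Up to logarithmic factors, no algorithm has a better guarantee, even with centralized training and centralized execution (Theorem~\ref{thm:lower}).
\end{itemize}

In this summary, the factors in front of $\Gamma$ also hide polynomials in the horizon, the size of a local state-action space, and a local exploration constant.

\subsection{Related Literature}

\paragraph{Independent Learning.} The closest work is \citet{jin}, whose model we use. Other guarantees concern equilibria, for example in Markov potential games \citep{leonardos} or under weak coupling \citep{hamed}. \citet{marden} obtain welfare-optimal play asymptotically in interdependent games by letting players react to each other's disruptions. The bias of $Q$-learning under partial observation, and the use of Monte Carlo evaluation to avoid it, go back to \citet{singh} and \citet{jaakkola}.

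\paragraph{Value Decomposition.} Value decomposition methods restrict the joint $Q$-function so that agents can maximize it separately \citep{sunehag,rashid}. Two converse results are close to ours. \citet{dou} characterize the games in which every Bellman backup is additive. \citet{chenpeng} characterize the transition matrices for which the $Q$-function of a fixed policy splits into local $Q$-functions for all rewards. Both start from the hypothesis that a value function is additive. Our hypothesis concerns only the performance of decentralized policies, and additivity is the conclusion. In this respect, Theorem~\ref{thm:structure} resembles the theorem of \citet{debreu} that separable preferences have additive utilities.

\paragraph{Approximately Linear Functions.} \citet{kalton} proved that approximately additive set functions are close to additive ones. Learning the additive approximation from polynomially many queries loses a factor of about $\sqrt n$ \citep{chierichetti}, and \citet{feige} attain this factor with a Hadamard design. The same loss occurs in misspecified linear bandits and RL, where its dependence on the number of queries is also known \citep{du,lattimore}. The design in Section~\ref{sec:probe} and the hard instances in Theorem~\ref{thm:lower} adapt these ideas. Those works assume approximate linearity, which we have to derive.

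\paragraph{Networked MARL.} Scalable algorithms for networked systems rely on a known interaction graph and on communication between neighbors \citep{qu,lin}. \citet{zhang} show that decentralized policy optimization can stall at suboptimal policies in such systems, and study entropy regularization as a remedy. We assume no interaction graph.

\section{Problem Formulation}\label{sec:model}

There are $n$ agents. Agent $i\in[n]$ has a finite state space $\cS^i$ with at least two elements, a finite action space $\cA^i$, and a reward function $\cR^i:\cS^i\times\cA^i\to\R$. Let $\cS=\prod_i\cS^i$, $\cA=\prod_i\cA^i$, and $m=\max_i|\cS^i||\cA^i|$. The global state evolves under an arbitrary kernel $P_a(s,s')$. The total reward is $\cR(s,a)=\sum_i\cR^i(s^i,a^i)$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

We write $\|\cdot\|$ for the supremum norm and $(PV)(s,a)=\sum_{s'}P_a(s,s')V(s')$. Let $V_\pi$ and $Q_\pi$ be the value function and the $Q$-function of a policy $\pi$. Let $V_*$ and $Q_*$ be those of an optimal \emph{centralized} policy. We measure performance uniformly over initial states:
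\[
\gap(\pi)=\max_{s\in\cS}\,\bigl(V_*(s)-V_\pi(s)\bigr).
\]
A \emph{local policy} is a tuple of deterministic maps $\pi^i:\cS^i\to\cA^i$. Its transition matrix is $P_\pi$.

The agents are partitioned into \emph{groups} of size at most $g$. During learning, an agent in group $G$ observes only its own state, its own action, and the scalar $\cR^G(s,a)=\sum_{j\in G}\cR^j(s^j,a^j)$. We write $V^G_\pi$ and $Q^G_\pi$ for the value functions of $\cR^G$, so that $Q_\pi=\sum_GQ^G_\pi$.

Let $\bar\cR^i(x)=\max_u\cR^i(x,u)$. We call $\sum_i\|\bar\cR^i\|$ the \emph{size} of the reward, and we call a reward of size at most $n$ a \emph{task}. Tasks include all rewards with $\cR^i\in[0,1]$. They also allow agents of unequal weight and arbitrarily costly actions. For every task we have $\|V_*\|\leq nH$, and the myopic policy has a gap of at most $2nH$.

\subsection{The Decentralization Gap}

A \emph{rule} turns each task into a decentralized policy. It has a random seed, which is common to all agents and independent of the environment. It chooses the action of agent $i\in G$ from the seed, the history of agent $i$'s own states and actions, and the reward functions $(\cR^j)_{j\in G}$. A rule may be tailored to the kernel, and it has no computational constraint.

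\begin{definition}\label{def:gap}
The decentralization gap of a kernel, for the given partition into groups, is
\[
\Gamma=\inf_{\text{rules }\Psi}\ \sup_{\text{tasks }\cR}\ \gap\bigl(\Psi(\cR)\bigr).
\]
\end{definition}

When $g=n$, the quantity $\Gamma$ is a lower bound on the worst-case gap of \emph{every} method with decentralized execution, whatever its training procedure. For smaller groups, it is a lower bound for every method in which a group's policy does not depend on the rewards of other groups. IQL with a fixed behavior policy is such a method. Methods that pass reward information between groups through the dynamics are subject only to the bound for $g=n$.

The next proposition compares $\Gamma$ with the dependence level $\cE=\min_{\hat P}\max_{s,a}\|P_a(s,\cdot)-\hat P_a(s,\cdot)\|_{\mathrm{TV}}$, where $\hat P$ ranges over products of local kernels. It also shows that the choice of the task class does not affect whether $\Gamma$ vanishes.

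\begin{proposition}[Proof in Appendix~\ref{app:prop}]\label{prop:compare}
Let $\Gamma_0$ be defined like $\Gamma$, with the supremum restricted to rewards with all $\cR^i\in[0,1]$. Then $\Gamma\leq 4n\gamma H^2\cE$ and $\Gamma_0\leq\Gamma\leq 4nH^2\Gamma_0$.
\end{proposition}

\subsection{Illustrative Examples}

There is no reverse inequality between $\Gamma$ and $\cE$. The claims below are verified in Appendix~\ref{app:examples}.

\begin{example}\label{ex:weather}
Let $n\geq2$ and $g=1$, and let all local states and actions be binary. The state of agent $1$ flips with probability $1/4$ at each step. Independently, each agent $i\geq2$ moves to $a^i$ or to $s^1$ with probability $1/2$ each. Then $\cE\geq1/4$ and $\Gamma=0$. However, there are rewards in $[0,1]$ for which IQL with a uniform behavior policy converges to a policy with gap $(n-1)\gamma^2H/32$. The state of agent $i$ predicts its future rewards because it is correlated with $s^1$, and IQL mistakes this correlation for an effect that the agent can control.
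\end{example}

\begin{example}\label{ex:influence}
Suppose that the next state of each agent $j$ has marginal law $\sum_iw_{ji}P^{ji}(\cdot\mid s^i,a^i)$, where $(w_{ji})$ is a stochastic matrix. This is a controlled version of the influence model of \citet{asav}. An agent may be driven entirely by the others, yet $\Gamma=0$ when $g=n$.
\end{example}

\section{Main Results}\label{sec:main}

Sections~\ref{sec:ipi} and~\ref{sec:probe} describe the two algorithms. Section~\ref{sec:structure} states the converse theorem, and Section~\ref{sec:finite} states the upper and lower bounds for learning. We outline the proofs in Section~\ref{sec:sketch} and give them in full in the appendices.

\subsection{Independent Policy Iteration}\label{sec:ipi}

\begin{algorithm}[htbp]
\caption{Independent Policy Iteration (Agent $i$ in Group $G$)}\label{alg:ipi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Integers $T,K,L,\tau$, a behavior policy $\pi_b^i:\cS^i\to\Delta(\cA^i)$, and any $\pi_0^i:\cS^i\to\cA^i$.
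\FOR{$t=0,1,\dots,T-1$}
\FOR{$k=1,2,\dots,K$}
\STATE Follow $\pi^i_b$ for $\tau$ steps, and let $S^i_k$ be the local state reached.
\STATE Play a uniformly random action $A^i_k$, using private randomness.
\STATE Follow $\pi^i_t$ for $L-1$ steps. Let $Y_k$ be the discounted sum of $\cR^G$ over the last $L$ steps.
\ENDFOR
\STATE Set $q^i(x,u)=\sum_k\one\{S^i_k=x,\,A^i_k=u\}\,Y_k$ for all $(x,u)$.
\STATE Choose $\pi^i_{t+1}(x)\in\arg\max_uq^i(x,u)$ for all $x$.
\ENDFOR
\STATE \textbf{Output:} $\pi^i_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Details.} Algorithm~\ref{alg:ipi} runs along a single trajectory. Like INAC, it has a critic in the inner loop and an actor in the outer loop, and the agents need only a common clock. The main difference is that the critic does not bootstrap. It compares the returns that follow randomized actions, so it is not misled by the correlation in Example~\ref{ex:weather}.

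\subsection{Independent Policy Iteration with Joint Probes}\label{sec:probe}

The second algorithm has an \emph{order} $p\in[g]$ and uses a random seed shared within each group. Let $h=\lceil g/p\rceil$, and split group $G$ into at most $p$ blocks of size at most $h$. Take a Hadamard matrix whose order is the power of two in $[h,2h)$. Consider all vectors $z\in\{\pm1\}^G$ whose restriction to each block is, up to sign, an initial segment of a row of this matrix. Let $\cD_G$ be the family of the sets $\{i:z_i=1\}$. Then $|\cD_G|\leq N_p:=(8g/p)^p$.

Each agent lists its state-action pairs as $(x^i_c,b^i_c)$, $c\in[m]$, with repetitions if needed. \emph{IPI with joint probes} changes two lines of Algorithm~\ref{alg:ipi}.

\paragraph{Line 5.} The group draws $(c_k,D_k)$ uniformly from $[m]\times\cD_G$. Agent $i$ plays $b^i_{c_k}$ if $i\in D_k$ and $S^i_k=x^i_{c_k}$. Otherwise it plays $\pi_t^i(S^i_k)$.

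\paragraph{Line 8.} For each $c\in[m]$, let $y_c(D)=\frac{m|\cD_G|}{K}\sum_k\one\{(c_k,D_k)=(c,D)\}Y_k$. Find $(v_0,(v_j)_{j\in G})$ that minimizes $\max_{D\in\cD_G}|y_c(D)-v_0-\sum_{j\in D}v_j|$, and set $q^i(x^i_c,b^i_c)=v_i$.

\medskip
All members of a group see the same returns and solve this linear program with the same deterministic solver. No messages are exchanged.

\subsection{Additivity of the Advantage Function}\label{sec:structure}

Our central result makes no assumption on exploration or mixing.

\begin{theorem}\label{thm:structure}
There is an absolute constant $c_0$ with the following property. Let
\[
\theta=c_0\,mH^3\ln(2gH)\,\frac{\Gamma}{n},
\]
and suppose that $\theta\leq H^{-3}$. Then, for every reward, every local policy $\pi$, and every group $G$, there are functions $\ell^i:\cS^i\times\cA^i\to\R$ with $\ell^i(x,\pi^i(x))=0$ such that
\begin{equation}\label{eq:additive}
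\Bigl|\,Q^G_\pi(s,a)-V^G_\pi(s)-\sum_{i\in G}\ell^i(s^i,a^i)\Bigr|\leq\theta\,\|V^G_\pi\|\qquad\text{for all }(s,a)\in\cS\times\cA.
\end{equation}
\end{theorem}

The immediate rewards alone give an error of at most $2\|V^G_\pi\|$. Hence \eqref{eq:additive} holds on every kernel once $\theta$ is replaced by $2H^3\theta$. The theorem does not say that $V_\pi^G$ is additive, and it need not be. For instance, every kernel that ignores the actions has $\Gamma=0$. In the exact case, we obtain a characterization.

\begin{corollary}[Proof in Appendix~\ref{app:prop}]\label{cor:exact}
The following statements are equivalent.
\begin{enumerate}[(1)]
\item Some rule is exactly optimal for all rewards with $\cR^i\in[0,1]$.
\item $\Gamma=0$.
\item For every reward, local policy $\pi$, and group $G$, the advantage $Q^G_\pi-V^G_\pi$ is a sum over $i\in G$ of functions of $(s^i,a^i)$.
\end{enumerate}
\end{corollary}

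For $g=n$, the corollary has a consequence for value decomposition. If the agents can maximize $Q_*$ separately for every additive reward, then $Q_*-V_*$ is a sum of local terms. Nonlinear mixing of local utilities does not enlarge this class of kernels.

\subsection{Finite-Sample Analysis}\label{sec:finite}

We require each agent to explore its own states. The global state space need not be explored.

\begin{assumption}\label{as:explore}
There are $\tau\geq1$ and $\sigma>0$ such that, from any global state, $\tau$ steps of $\pi_b$ bring agent $i$ to the local state $x$ with probability at least $\sigma$, for every $i\in[n]$ and $x\in\cS^i$.
\end{assumption}

Assumption~\ref{as:explore} holds whenever $\pi_b$ induces an irreducible and aperiodic chain, as \citet{jin} assume for IQL. One can then take $\sigma$ to be half of the smallest stationary probability of a local state. Fix $B\geq\max\{1,\sum_i\|\cR^i\|\}$, so that $B=n$ suffices for rewards in $[0,1]$. Define
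\[
\Lambda=208\,c_0\,\frac{m^2H^7\ln(2gH)}{\sigma}.
\]

\begin{theorem}\label{thm:ipi}
Consider Algorithm~\ref{alg:ipi} on any task. Suppose that Assumption~\ref{as:explore} holds and that $\Lambda\sqrt g\,\Gamma\leq2nH$. Let $\delta\in(0,1)$, $\iota=\ln(3nmT/\delta)$, and $K\geq2\iota/\sigma^2$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\gap(\pi_T)\leq
\underbrace{\frac{8nBH^3}{\sigma}\Bigl(m\sqrt{\frac{2\iota}{K}}+2\gamma^L\Bigr)}_{E_1:\ \text{Critic Error}}
+\underbrace{2BHe^{-T/(2H)}}_{E_2:\ \text{Actor Error}}
+\underbrace{\Lambda\sqrt g\,\Gamma}_{E_3:\ \text{Error due to }\Gamma}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:vacuous}
The condition $E_3\leq 2nH$ only excludes the case in which the myopic policy already satisfies \eqref{eq:main}. It can be dropped for rewards in $[0,1]$, since every policy then has a gap of at most $nH$. The algorithm does not need to know $\Gamma$.
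\end{remark}

The terms $E_1$ and $E_2$ vanish as $K$, $L$, and $T$ grow. Making each of them at most $\epsilon/2$ gives the sample complexity.

\begin{corollary}\label{cor:samples}
Under the conditions of Theorem~\ref{thm:ipi}, for $\epsilon\in(0,1)$, Algorithm~\ref{alg:ipi} achieves $\gap(\pi_T)\leq\epsilon+\Lambda\sqrt g\,\Gamma$ with probability at least $1-\delta$ after
$TK(\tau+L)=\tilde{\mathcal{O}}\bigl(n^2m^2B^2H^7(\tau+H)\,\sigma^{-2}\epsilon^{-2}\bigr)$ steps. In particular, it is $\epsilon$-optimal on the kernels of Corollary~\ref{cor:exact}.
\end{corollary}

Merging groups can only decrease $\Gamma$, but it increases the factor $\sqrt g$. The next two theorems determine the cost of reducing this factor.

\begin{theorem}\label{thm:probe}
Consider IPI with joint probes of order $p\in[g]$ on any task. Suppose that Assumption~\ref{as:explore} holds and that $\Lambda\sqrt{g/p}\,\Gamma\leq2nH$. For $\epsilon,\delta\in(0,1)$ and suitable $T,K,L$, with probability at least $1-\delta$,
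\[
\gap(\pi_T)\leq\epsilon+\Lambda\sqrt{g/p}\;\Gamma,
\]
and the number of steps is $(8g/p)^{2p}\,\epsilon^{-2}\cdot\mathrm{poly}\bigl(n,m,B,H,\tau,\sigma^{-1},\ln\frac{1}{\epsilon\delta}\bigr)$.
\end{theorem}

Remark~\ref{rem:vacuous} applies here as well.

\begin{theorem}\label{thm:lower}
Suppose that all groups have size $g$ and that $\ln(4(M+H))<g/2$. Consider any algorithm that knows the rewards, samples $M$ transitions from global state-action pairs of its adaptive choice, and outputs any centralized policy. There is an MDP with $m=4$ and rewards in $[0,1]$, satisfying Assumption~\ref{as:explore} with $\tau=1$ and $\sigma=1/4$, on which the output $\hat\pi$ satisfies
\[
\E[\gap(\hat\pi)]\geq\frac{\gamma nH}{8},\qquad\text{although}\qquad\Gamma\leq3\gamma nH\sqrt{\frac{\ln(4(M+H))}{g}}.
\]
\end{theorem}

Thus a guarantee of the form $\E[\gap(\hat\pi)]\leq\epsilon+F\,\Gamma$ with $\epsilon\leq\gamma nH/16$ requires $F\geq\frac1{48}\sqrt{g/\ln(4(M+H))}$. Fix $\gamma$, $m$, $\sigma$, and $\tau$. Up to factors logarithmic in $n$, the factor in Theorem~\ref{thm:ipi} is then optimal among all algorithms with polynomial sample complexity, and the factor in Theorem~\ref{thm:probe} is optimal for its budget at every order $p$.

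\paragraph{Comparison with Bounds in Terms of the Dependence Level.} The floors of \citet{jin} are $8n\gamma H^3\cE$ for IQL and $8n\gamma H^4\cE$ for INAC. Both are of order $n$ in Example~\ref{ex:weather}, where $E_3=0$. Combining Theorem~\ref{thm:ipi} with Proposition~\ref{prop:compare} would give a worse power of $H$ than theirs, but a direct argument avoids this. For $g=1$ and rewards in $[0,1]$, the floor of Algorithm~\ref{alg:ipi} is also at most $6n\gamma H^4\cE$ (Remark~\ref{rem:E}).

\subsection{Proof Sketch}\label{sec:sketch}

The first three steps prove Theorem~\ref{thm:structure}. Each constructs tasks on which non-additivity would defeat every rule.

\paragraph{Step 1: One Deviating Agent.} Allow one agent to deviate from $\pi$ at one local state, and forbid all other deviations. Suppose that the benefit of the deviation depends on the states of the others. We can then attach a cost that makes it profitable in some global states and harmful in others. The agent cannot tell these states apart, so the variation of the benefit is controlled by $\Gamma$.

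\paragraph{Step 2: Many Deviating Agents.} Adding agents one at a time accumulates errors, so we use a different argument. We charge a price $\lambda$ for each deviation and let $\lambda$ vary. By the envelope formula \citep{milgrom}, the change in the optimal value is the integral over $\lambda$ of the discounted number of deviations. A decentralized policy is nearly optimal at each price, and its number of deviations in one step is a sum of local terms. The integral therefore constructs an additive approximation. After correcting for the fact that different prices induce different dynamics, we obtain $d\leq d/2+\tilde{\mathcal{O}}(\Gamma/n)$ for the relative additivity error $d$, provided that $d$ is already small. An induction on the number of agents supplies this smallness.

\paragraph{Step 3: Agents in Other Groups.} Agents outside $G$ must act in the same way when the reward of $G$ is negated. Their behavior nearly maximizes and nearly minimizes the value of $G$. Hence their actions have almost no effect on it.

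\paragraph{Step 4: Learning the Local Terms.} The random actions in Algorithm~\ref{alg:ipi} are independent, so the biases of the agents in a group are orthogonal projections of one bounded function. Their sum is of order $\sqrt g$ times the additivity error. The joint update is then an approximate step of centralized policy iteration.

\section{Conclusion}

We showed that the existence of good decentralized policies for all additive rewards forces the advantage functions to be nearly additive. As a result, independent learners attain the decentralization gap on every kernel that they can explore locally, up to a factor of $\tilde{\mathcal{O}}(\sqrt g)$. Centralized training cannot substantially improve this factor with polynomially many samples.

Several questions remain. We did not optimize the dependence on $H$, $m$, and $\sigma$, and we do not know whether the logarithm in Theorem~\ref{thm:structure} is necessary. The proof also uses that the gap is uniform over initial states. It would be interesting to know what holds for a fixed initial distribution.

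\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

Throughout this appendix, let
\[
\beta=\Gamma/n,\qquad\varepsilon=8H\beta,\qquad J=\lceil97H\ln(96gH^2)\rceil .
\]
A function $r:\cS\to\R$ is \emph{additive} if $r(s)=\sum_ir^i(s^i)$. The summands can be chosen so that $\sum_i\|r^i\|=\|r\|$: center the range of each summand at zero, and add the remaining constant to any one of them. If $r$ depends only on the states in a group $G$, we can also take $r^i=0$ outside $G$.

We identify a distribution $\rho$ over local policies with the policy that draws a fresh $\pi\sim\rho$ at each step. Let $P_\rho=\E_{\pi\sim\rho}P_\pi$ and $\Phi_\rho=(I-\gamma P_\rho)^{-1}$. As operators, $\|\Phi_\rho\|\leq H$ and $\|I-\gamma P_\rho\|\leq2$. For a local policy $\pi$, let
\[
\cW_\pi=\{\Phi_\pi r: r\text{ is additive}\}.
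\]

\subsection{Reduction to Switches}

We first restate Definition~\ref{def:gap} for stationary policies. An \emph{extended reward} may take the value $-\infty$, which forbids an action. We require an allowed action at every local state.

\begin{lemma}[Proof in Appendix~\ref{pf:stationary}]\label{lem:stationary}
Let $\cR_1$ and $\cR_2$ be extended rewards of size at most $z$, where $z>0$. There are distributions $\rho_1,\rho_2$ over local policies with the following properties.
\begin{enumerate}[(1)]
\item Under $\cR_j$, the policy $\rho_j$ uses only allowed actions and has a gap of at most $zH\beta$.
\item The two distributions have the same marginal on the union of the groups on which $\cR_1=\cR_2$.
\end{enumerate}
\end{lemma}

Fix a local policy $\pi$. A \emph{switch} is a set $C$ of agents together with a state $x^i$ and an action $b^i\neq\pi^i(x^i)$ for each $i\in C$. For $D\subseteq C$, let $\pi_D$ be obtained from $\pi$ by playing $b^i$ at $x^i$ for all $i\in D$. Let $C(s)=\{i\in C:s^i=x^i\}$, so that $\pi_D(s)$ depends on $D$ only through $D\cap C(s)$. Since $|\cS^i|\geq2$, every subset of $C$ equals $C(s)$ for some $s$.

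For $w\in\R^C$, write $w(D)=\sum_{i\in D}w_i$. Let $\cL_C$ be the space of the functions $s\mapsto w(C(s))$, all of which are additive. For $V\in\R^{\cS}$, define
\[
f_V(s,D)=\gamma\bigl((P_{\pi_D}-P_\pi)V\bigr)(s),\qquad D\subseteq C(s).
\]
The quantity to be bounded is
\[
d_k=\sup\ \min_{w\in\R^C}\ \max_{s,\;D\subseteq C(s)}|f_V(s,D)-w(D)|,
\]
where the supremum is over local policies $\pi$, switches with $|C|\leq k$, and $V\in\cW_\pi$ with $\|V\|\leq1$. By scaling, the error for an arbitrary $V\in\cW_\pi$ is at most $d_k\|V\|$. We use three estimates.

\begin{lemma}[Proof in Appendix~\ref{pf:one}]\label{lem:one}
$d_1\leq2H\varepsilon$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{pf:step}]\label{lem:step}
If $Hd_1\leq1$, then $d_{k+1}\leq5d_k+5Hd_1$ for all $k\geq1$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{pf:improve}]\label{lem:improve}
If $k\leq g$ and $d_k\leq1/(432H^3)$, then $d_k\leq60J\varepsilon$.
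\end{lemma}

\subsection{Completing the Proof}

Let $\bar d=60J\varepsilon$. Since $J\leq686H\ln(2gH)$, we have $\bar d\leq3.3\times10^5H^2\ln(2gH)\beta$. With $c_0=10^9$, the assumption $\theta\leq H^{-3}$ gives
\[
\bar d\leq\frac{\theta}{3000\,mH}\leq\frac{1}{3000\,mH^4}.
\]
Lemma~\ref{lem:one} gives $d_1\leq\bar d/5$. Suppose that $d_k\leq\bar d$ for some $k<g$. Lemma~\ref{lem:step} gives $d_{k+1}\leq6H\bar d\leq1/(432H^3)$, and Lemma~\ref{lem:improve} improves this to $d_{k+1}\leq\bar d$. By induction, $d_g\leq\bar d$.

Let $V=V^G_\pi=\Phi_\pi r$, where $r(s)=\cR^G(s,\pi(s))$. Then
\[
Q^G_\pi(s,a)-V(s)=\bigl[\cR^G(s,a)-r(s)\bigr]+F(s,a),\qquad F(s,a):=\gamma(PV)(s,a)-\gamma(P_\pi V)(s).
\]
The bracket already has the required form, so it suffices to approximate $F$. We may assume that $\|V\|=1$.

\paragraph{Deviations Inside the Group.} Each agent $i\in G$ numbers its pairs $(x,b)$ with $b\neq\pi^i(x)$. For $c\in[m]$, form a switch from the $c$-th pairs of the agents that have one, and let $w^{(c)}$ be its minimizer in the definition of $d_g$. Set $\ell^i(x,b)=w^{(c)}_i$ if $(x,b)$ is the $c$-th pair of agent $i$, and set $\ell^i(x,\pi^i(x))=0$.

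Consider $(s,a)$ with $a^j=\pi^j(s^j)$ for all $j\notin G$. The agents with $a^i\neq\pi^i(s^i)$ form a switch $C$ with pairs $(s^i,a^i)$, and $F(s,a)=f_V(s,C)$. Split $C$ into $D_1,\dots,D_m$ according to the numbers of these pairs. The definition of $d_g$, applied to $C$, gives $|f_V(s,C)-\sum_cf_V(s,D_c)|\leq(m+1)\bar d$. Applied to the $c$-th switch, it gives $|f_V(s,D_c)-w^{(c)}(D_c)|\leq\bar d$. Therefore,
\begin{equation}\label{eq:inside}
\Bigl|F(s,a)-\sum_{i\in G}\ell^i(s^i,a^i)\Bigr|\leq3m\bar d\qquad\text{if }a^j=\pi^j(s^j)\text{ for all }j\notin G.
\end{equation}

\paragraph{Deviations Outside the Group.} Now fix any $(s,a)$. Let $\pi'$ be the local policy under which each $i\in G$ always plays $a^i$ and the other agents follow $\pi$. Let $r'(\tilde s)=r(\tilde s)-\sum_{i\in G}\ell^i(\tilde s^i,a^i)$. This function is additive and depends only on the states in $G$. By \eqref{eq:inside}, it is within $3m\bar d\leq1$ of $(I-\gamma P_{\pi'})V$. Hence $\|r'\|\leq3$, and $V'=\Phi_{\pi'}r'$ satisfies $\|V-V'\|\leq3mH\bar d$.

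Define two extended rewards $\cR_\pm$ of size at most $3$. Each agent $i\in G$ may play only $a^i$, and these agents receive $\pm r'$ in total. The other agents may play any action and receive zero. The two distributions from Lemma~\ref{lem:stationary} agree outside $G$ and are the same point mass on $G$, so they are equal. Let $U$ be the value of this policy under $\cR_+$. Its value under $\cR_-$ is $-U$.

The policy is $3H\beta$-optimal under both rewards. Thus the $\cR_+$-value of every policy that uses allowed actions is within $3H\beta$ of $U$. Apply this at $s$ to $\pi'$, and to the policy that plays $a$ once and then follows $\pi'$. We obtain
\[
\gamma\,\bigl|(PV')(s,a)-(PV')(s,\pi'(s))\bigr|\leq6H\beta .
\]
It follows that $|F(s,a)-F(s,\pi'(s))|\leq6H\beta+6mH\bar d$. Combining this with \eqref{eq:inside} at $(s,\pi'(s))$ gives
\[
\Bigl|F(s,a)-\sum_{i\in G}\ell^i(s^i,a^i)\Bigr|\leq3m\bar d+6mH\bar d+6H\beta\leq10mH\bar d\leq\theta .
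\]
This proves the theorem. \qed

\subsection{Proofs of the Supporting Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:stationary}}\label{pf:stationary}

Multiplying both rewards by $n/z$, we may assume that $z=n$. For an integer $M$, replace $-\infty$ by $-M$. If $M$ is large, this changes neither the size nor the optimal value function. Apply to both resulting tasks one rule whose worst-case gap is at most $\Gamma+1/M$.

Given the seed, the first action of the rule is a local policy evaluated at the initial state. Let $\rho_{j,M}$ be the law of this local policy for task $j$. These laws satisfy (2) by the definition of a rule. The value of the rule at $s$ is at most the expected optimal $Q$-value of its first action. Hence, for each of the two tasks,
\begin{equation}\label{eq:onestep}
\E_{\pi\sim\rho_{j,M}}\bigl[V_*(s)-Q_*(s,\pi(s))\bigr]\leq\Gamma+1/M\qquad\text{for all }s.
\end{equation}
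The integrand is nonnegative. It tends to infinity with $M$ if $\pi(s)$ contains a forbidden action, and otherwise it does not depend on $M$. Take a subsequence along which $(\rho_{1,M},\rho_{2,M})$ converges. The limits satisfy (2), use only allowed actions, and satisfy \eqref{eq:onestep} with right-hand side $\Gamma$. Finally, $V_*-V_{\rho_j}$ is $\Phi_{\rho_j}$ applied to the left-hand side of \eqref{eq:onestep}, so it is at most $H\Gamma$. \qed

\subsubsection{Three Auxiliary Lemmas}

Fix $\pi$ and a switch $C$. The \emph{switch MDP} has state space $\cS$. Its actions at $s$ are the sets $D\subseteq C(s)$, and it moves according to $P_{\pi_D}$. A distribution $\rho$ over subsets of $C$ defines the policy that draws $D\sim\rho$ at each step and plays $D\cap C(s)$. Define two costs,
\[
c^0(s,D)=|D|,\qquad c^1(s,D)=|C(s)\setminus D|.
\]

\begin{lemma}\label{lem:shape}
Let $V\in\cW_\pi$ with $\|V\|\leq1$, let $w\in\R^C$ with $\|w\|_1\leq6$, and let $e(s,D)=f_V(s,D)-w(D)$. For every $\lambda\geq0$ and $c\in\{c^0,c^1\}$, some distribution $\rho$ over subsets of $C$ is $\varepsilon$-optimal at all states of the switch MDP with reward $e-\lambda c$.
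\end{lemma}

\begin{proof}
Let $r=(I-\gamma P_\pi)V=\sum_ir^i$, where $\sum_i\|r^i\|\leq2$. Define an extended reward as follows. Allow only the actions $\pi^i(s^i)$, and $b^i$ at $x^i$ for $i\in C$. Agent $i$ receives $r^i(s^i)$, and pays $w_i$ when it plays $b^i$ at $x^i$. At $x^i$, an agent $i\in C$ also pays $\lambda$ for $b^i$ if $c=c^0$, and for $\pi^i(x^i)$ if $c=c^1$.

The best reward at $x^i$ differs from $r^i(x^i)$ by $\max\{0,-w_i-\lambda\}$ or by $\max\{-\lambda,-w_i\}$. Both are at most $|w_i|$ in absolute value, so the size is at most $8$. The total reward of $D$ at $s$ is
\[
r(s)-w(D)-\lambda c(s,D)=e(s,D)-\lambda c(s,D)+V(s)-\gamma(P_{\pi_D}V)(s).
\]
The last two terms telescope and add $V$ to the value of every policy, as in reward shaping \citep{ng}. The local policies that use allowed actions are exactly the $\pi_D$. The claim follows from Lemma~\ref{lem:stationary}(1) with $z=8$.
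\end{proof}

The next fact is classical \citep{kato}. We include a short proof.

\begin{lemma}\label{lem:kato}
Let $X,Y\subseteq\R^{\cS}$ be subspaces of equal dimension. Suppose that $\dist(x,Y)\leq\alpha\|x\|$ for all $x\in X$, where $\alpha<1$. Then $\dist(y,X)\leq\frac{\alpha}{1-\alpha}\|y\|$ for all $y\in Y$.
\end{lemma}

\begin{proof}
For $1<q<\infty$, let $\phi:X\to Y$ be the nearest-point map in the $\ell_q$ norm. It is continuous, odd, and homogeneous. It satisfies $\|x-\phi(x)\|\leq\alpha_q\|x\|$ with $\alpha_q=|\cS|^{1/q}\alpha$. Take $q$ so large that $\alpha_q<1$, and fix a nonzero $y\in Y$.

By the Borsuk--Ulam theorem, the induced odd map from the unit sphere of $X$ to $Y/\R y$ has a zero $x$. Since $\alpha_q<1$, we have $\phi(x)\neq0$, so we can rescale $x$ to get $\phi(x)=y$. Then $\|x\|\leq\|y\|/(1-\alpha_q)$ and $\|x-y\|\leq\alpha_q\|y\|/(1-\alpha_q)$. Let $q\to\infty$.
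\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $|C|\leq k$ and $Hd_k\leq1/2$. For every distribution $\rho$ over subsets of $C$ and every $U\in\Phi_\rho\cL_C$,
\[
\dist\bigl((I-\gamma P_{\pi_C})U,\ \cL_C\bigr)\leq6Hd_k\|U\|.
\]
\end{lemma}

\begin{proof}
Let $\tilde U=\Phi_\pi u$ with $u\in\cL_C$, so that $\tilde U\in\cW_\pi$. For any distribution $\rho'$ over subsets of $C$,
\[
\bigl((I-\gamma P_{\rho'})\tilde U\bigr)(s)=u(s)-\E_{D\sim\rho'}f_{\tilde U}(s,D\cap C(s)).
\]
For every $w$, the function $s\mapsto\E_{D\sim\rho'}w(D\cap C(s))$ lies in $\cL_C$. The definition of $d_k$ therefore gives
\begin{equation}\label{eq:star}
\dist\bigl((I-\gamma P_{\rho'})\tilde U,\ \cL_C\bigr)\leq d_k\|\tilde U\|\qquad\text{for all }\tilde U\in\Phi_\pi\cL_C.
\end{equation}
Taking $\rho'=\rho$ and applying $\Phi_\rho$, we get $\dist(\tilde U,\Phi_\rho\cL_C)\leq Hd_k\|\tilde U\|$. The spaces $\Phi_\pi\cL_C$ and $\Phi_\rho\cL_C$ have equal dimension. By Lemma~\ref{lem:kato}, there is $\tilde U\in\Phi_\pi\cL_C$ with $\|U-\tilde U\|\leq2Hd_k\|U\|$, and hence $\|\tilde U\|\leq2\|U\|$. Now apply \eqref{eq:star} with $\rho'$ the point mass at $C$. The distance in the lemma is at most $2\|U-\tilde U\|+d_k\|\tilde U\|\leq6Hd_k\|U\|$.
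\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:one}}\label{pf:one}

Let $C=\{i\}$, and let $V\in\cW_\pi$ with $\|V\|\leq1$. Among the states with $s^i=x^i$, let $s_+$ maximize and $s_-$ minimize $f_V(s,C)$. Let $\Omega$ be the difference between the two values. The best $w$ has error $\Omega/2$, so we must show that $\Omega\leq4H\varepsilon$.

Set $\alpha=\Omega/(2H)$ and $w_i=f_V(s_+,C)-\alpha$, which lies in $[-2,2]$. Then the reward $e$ of a deviation is at most $\alpha$ everywhere. It equals $\alpha$ at $s_+$ and $\alpha-\Omega$ at $s_-$. The optimal value of the switch MDP is nonnegative, and it is at least $\alpha$ at $s_+$.

By Lemma~\ref{lem:shape} with $\lambda=0$, deviating with some fixed probability $q$ is $\varepsilon$-optimal. The value $U$ of this policy satisfies $U\leq Hq\alpha=q\Omega/2$. At $s_-$,
\[
-\varepsilon\leq U(s_-)\leq q(\alpha-\Omega)+\gamma Hq\alpha=-q\Omega/2 .
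\]
At $s_+$, we then have $\alpha-\varepsilon\leq U(s_+)\leq q\Omega/2\leq\varepsilon$. Hence $\Omega=2H\alpha\leq4H\varepsilon$. \qed

\subsubsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

Let $C=C'\cup\{i\}$ with $i\notin C'$ and $|C'|\leq k$, and let $V\in\cW_\pi$ with $\|V\|\leq1$. Let $w\in\R^{C'}$ and $w_i\in\R$ be minimizers for the switches $C'$ and $\{i\}$. We show that together they have the stated error on $C$. For sets that do not contain $i$, the error is at most $d_k$.

Let $\pi'=\pi_{\{i\}}$. The function $(I-\gamma P_{\pi'})V$ is within $d_1$ of an additive function. Hence there is $V'\in\cW_{\pi'}$ with $\|V-V'\|\leq Hd_1$ and $\|V'\|\leq2$. Apply the definition of $d_k$ to $\pi'$, $V'$, and $C'$. This gives $w'\in\R^{C'}$ such that
\[
\Bigl|\gamma\bigl((P_{\pi_{D\cup\{i\}}}-P_{\pi'})V\bigr)(s)-w'(D)\Bigr|\leq d':=2d_k+2Hd_1\qquad\text{for all }s\text{ and }D\subseteq C'(s).
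\]
At a state with $C(s)=D$, the first term equals $f_V(s,D)$. Therefore $|w'(D)-w(D)|\leq d'+d_k$ for all $D\subseteq C'$. At a state with $D\cup\{i\}\subseteq C(s)$, the first term equals $f_V(s,D\cup\{i\})-f_V(s,\{i\})$. Therefore,
\[
|f_V(s,D\cup\{i\})-w(D)-w_i|\leq d_1+2d'+d_k\leq5d_k+5Hd_1 .
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:improve}}\label{pf:improve}

Write $d=d_k$ and assume that $d>0$. Fix $\pi$, a function $V\in\cW_\pi$ with $\|V\|\leq1$, and a switch with $|C|\leq k$. The main claim is
\begin{equation}\label{eq:claim}
\dist\bigl(\gamma(P_{\pi_C}-P_\pi)V,\ \cL_C\bigr)\leq\xi:=d/6+10J\varepsilon .
\end{equation}
Choose $w$ such that $e(s,D)=f_V(s,D)-w(D)$ satisfies $|e|\leq d$. Then $|w(D)|\leq3$ for all $D\subseteq C$. Hence $\|w\|_1\leq6$, and Lemma~\ref{lem:shape} applies.

\paragraph{The Priced Problems.} Fix $c\in\{c^0,c^1\}$. Let $Z_\lambda$ be the optimal value function of the switch MDP with reward $e-\lambda c$. At each state, exactly one action has zero cost, and the others have costs in $[1,k]$. Let $Z_\infty$ be the value of the policy with zero cost. The function $Z_\lambda$ is nonincreasing in $\lambda$, and
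\[
-Hd\leq Z_\infty\leq Z_\lambda\leq Z_0\leq Hd,\qquad Z_0-Z_\lambda\leq\lambda kH .
\]
Moreover, $Z_\lambda=Z_\infty$ for $\lambda\geq2Hd$. Indeed, a costly action followed by the value $Z_\infty$ earns at most $d-\lambda+\gamma Hd\leq-Hd$, so $Z_\infty$ solves the Bellman optimality equation. Let $X=Z_0-Z_\infty$, so that $0\leq X\leq2Hd$.

\paragraph{A Discrete Envelope Formula.} Let $\eta=1/(96H)$ and
\[
\lambda_j=\frac{2\eta d}{k}(1+\eta)^{j-1},\qquad j=0,1,\dots,J+1.
\]
Since $\ln(1+\eta)\geq1/(97H)$, we have $\lambda_{J+1}\geq2Hd$. For $j\in[J]$, let $\rho_j$ be given by Lemma~\ref{lem:shape} at the price $\lambda_j$. Let $u_j(s)$ be its expected one-step cost at $s$, and let $U_j=\Phi_{\rho_j}u_j$. The function $u_j$ belongs to $\cL_C$ and has nonnegative coefficients. Using $\rho_j$ at another price $\lambda$ shows that
\[
Z_\lambda\geq Z_{\lambda_j}-\varepsilon-(\lambda-\lambda_j)U_j .
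\]
Taking $\lambda=\lambda_{j+1}$ and $\lambda=\lambda_{j-1}$, we obtain
\[
Z_{\lambda_j}-Z_{\lambda_{j+1}}-\varepsilon\ \leq\ \eta\lambda_jU_j\ \leq\ (1+\eta)\bigl(Z_{\lambda_{j-1}}-Z_{\lambda_j}+\varepsilon\bigr).
\]
Let $\Sigma=\sum_{j=1}^J\eta\lambda_jU_j$. Summing over $j$ gives $X-\lambda_1kH-J\varepsilon\leq\Sigma\leq(1+\eta)(X+J\varepsilon)$. Consequently,
\begin{equation}\label{eq:envelope}
\|\Sigma-X\|\leq2\eta Hd+2J\varepsilon=d/48+2J\varepsilon .
\end{equation}

\paragraph{Changing the Dynamics.} Let $s^\circ$ be a state with $C(s^\circ)=C$. Every $u_j$ is maximized at $s^\circ$, so $\|U_j\|\leq Hu_j(s^\circ)\leq HU_j(s^\circ)$. By \eqref{eq:envelope},
\[
\sum_{j=1}^J\eta\lambda_j\|U_j\|\leq H\,\Sigma(s^\circ)\leq H(3Hd+2J\varepsilon).
\]
Apply Lemma~\ref{lem:transfer} to each $U_j$. Using \eqref{eq:envelope} again and $d\leq1/(432H^3)$, we get
\begin{align}
\dist\bigl((I-\gamma P_{\pi_C})X,\ \cL_C\bigr)
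&\leq2\,(d/48+2J\varepsilon)+6H^2d\,(3Hd+2J\varepsilon)\notag\\
&\leq d/12+5J\varepsilon .\label{eq:half}
\end{align}

Write $X^0$ and $X^1$ for the functions $X$ that belong to $c^0$ and $c^1$. The function $Z_0$ is the same for both costs. The function $Z_\infty$ equals $0$ for $c^0$ and $\Phi_{\pi_C}e(\cdot,C(\cdot))$ for $c^1$. Hence
\[
(I-\gamma P_{\pi_C})(X^0-X^1)=e(\cdot,C(\cdot))=\gamma(P_{\pi_C}-P_\pi)V-w(C(\cdot)).
\]
Applying \eqref{eq:half} to $X^0$ and to $X^1$ proves \eqref{eq:claim}.

\paragraph{From the Claim to the Lemma.} Each $D\subseteq C$ is itself a switch. Let $w^D\in\R^D$ attain the distance in \eqref{eq:claim} for this switch. Take $s$ with $D\subseteq C(s)$, and take $s'$ with $C(s')=D$. By the claim for $D$, both $f_V(s,D)$ and $f_V(s',D)$ are within $\xi$ of $w^D(D)$. By the claim for $C$, the value $f_V(s',D)$ is within $\xi$ of $w^C(D)$. Thus $|f_V(s,D)-w^C(D)|\leq3\xi$.

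Taking the supremum over $\pi$, $V$, and $C$ gives $d\leq d/2+30J\varepsilon$, that is, $d\leq60J\varepsilon$. \qed

\section{Proofs of Theorems~\ref{thm:ipi},~\ref{thm:probe}, and~\ref{thm:lower}}\label{app:learning}

We treat the two algorithms together, with $p=1$ for Algorithm~\ref{alg:ipi}. Let $\kappa=26m\sqrt{g/p}/\sigma$. Then $\Lambda\sqrt{g/p}\,\Gamma=8\kappa\theta nH^4$. The hypothesis on $\Gamma$ in both upper bounds therefore says that $\kappa\theta\leq1/(4H^3)$. In particular, Theorem~\ref{thm:structure} applies.

In iteration $t$, let $\ell^i$ be the functions that Theorem~\ref{thm:structure} gives for $\pi_t$, and let $\xi_G=\theta\|V^G_{\pi_t}\|$. We first show that, with high probability, each $\pi^i_{t+1}$ is greedy for a function $\hat\ell^i$ such that
\begin{equation}\label{eq:critic}
\sum_{i}\|\hat\ell^i-\ell^i\|\leq\frac{12m\sqrt{g/p}}{\sigma}\sum_G\xi_G+\chi,
\end{equation}
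where $\chi$ is a statistical error.

\subsection{Analysis of the Critic}

Fix an iteration. Let $S_k$ be the global state reached in Line 4 of round $k$, and let $\mathcal{F}_k$ be the history up to and including $S_k$. Let $\nu^i(x)$ be the fraction of rounds with $S^i_k=x$. By Assumption~\ref{as:explore} and the Azuma--Hoeffding inequality, $\nu^i(x)\geq\sigma/2$ with probability at least $1-e^{-\iota}$ whenever $K\geq2\iota/\sigma^2$. The return of group $G$ satisfies $|Y_k|\leq BH$. Given $\mathcal{F}_k$ and the joint action $A_k$, its mean is within $\gamma^LBH$ of $Q^G_{\pi_t}(S_k,A_k)$.

\paragraph{Private Exploration.} Let $\iota=\ln(3nmT/\delta)$. The function
\[
\tilde q^i(x,u)=\frac1K\sum_k\one\{S^i_k=x\}\bigl(|\cA^i|\one\{A^i_k=u\}-1\bigr)Y_k
\]
has the same maximizers in $u$ as $q^i(x,u)$. Let $e(s,a)$ be the expression inside the absolute value in \eqref{eq:additive}. For a uniformly random joint action $A$, define
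\[
e^i(s,u)=\E[e(s,A)\mid A^i=u]-\E[e(s,A)],\qquad\bar\ell^i(x)=\E[\ell^i(x,A^i)].
\]
For fixed $s$, the variables $e^i(s,A^i)$ are the projections of $e(s,A)$ onto mutually orthogonal subspaces. Hence $\sum_{i\in G}\E[e^i(s,A^i)^2]\leq\xi_G^2$. Each action has probability at least $1/m$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
\sum_{i\in G}\max_u|e^i(s,u)|\leq\sqrt{gm}\;\xi_G .
\end{equation}

Given $\mathcal{F}_k$, the mean of the $k$-th summand of $\tilde q^i(x,u)$ is within $2\gamma^LBH$ of
\[
\one\{S^i_k=x\}\bigl(\ell^i(x,u)-\bar\ell^i(x)+e^i(S_k,u)\bigr).
\]
Each summand is bounded by $mBH$. By the Azuma--Hoeffding inequality, $\tilde q^i(x,u)$ is within $mBH\sqrt{2\iota/K}$ of the average of the conditional means, with probability at least $1-2e^{-\iota}$. By a union bound, these estimates and the bounds on $\nu^i$ hold for all $t,i,x,u$ with probability at least $1-\delta$.

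On this event, set $\hat\ell^i(x,u)=\tilde q^i(x,u)/\nu^i(x)+\bar\ell^i(x)$. The policy $\pi^i_{t+1}$ is greedy for $\hat\ell^i$, and
\begin{equation}\label{eq:entry}
|\hat\ell^i(x,u)-\ell^i(x,u)|\leq\frac{1}{K\nu^i(x)}\sum_{k:\,S^i_k=x}|e^i(S_k,u)|+\frac{\chi}{n},\qquad
\chi:=\frac{2nBH}{\sigma}\Bigl(m\sqrt{\frac{2\iota}{K}}+2\gamma^L\Bigr).
\end{equation}
The first term is at most $\frac{2}{\sigma K}\sum_k\max_u|e^i(S_k,u)|$. Summing over $i$ and using \eqref{eq:bessel} proves \eqref{eq:critic}.

\paragraph{Joint Probes.} We first show that, for every $v_0\in\R$ and $v\in\R^G$,
\begin{equation}\label{eq:design}
\|v\|_1\leq2\sqrt h\,\max_{D\in\cD_G}|v_0+v(D)|.
\end{equation}
Let $v'$ be the restriction of $v$ to a block. The columns of a Hadamard matrix are orthogonal, so the average of $\langle z',v'\rangle^2$ over the truncated rows $z'$ is $\|v'\|_2^2$. Some signed row therefore satisfies $\langle z',v'\rangle\geq\|v'\|_2\geq\|v'\|_1/\sqrt h$. Concatenating these rows gives $z$ with $\langle z,v\rangle\geq\|v\|_1/\sqrt h$. The set $D=\{i:z_i=1\}$ and its complement both belong to $\cD_G$, and $\langle z,v\rangle=v(D)-v(G\setminus D)$. This proves \eqref{eq:design}.

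Now let $\iota=\ln(3nmN_pT/\delta)$ and $\chi'=mN_pBH\sqrt{2\iota/K}+\gamma^LBH$. Fix $c$, and set $w_0=\frac1K\sum_kV^G_{\pi_t}(S_k)$ and $w_i=\nu^i(x^i_c)\,\ell^i(x^i_c,b^i_c)$. Recall that $\ell^i(x,\pi^i_t(x))=0$, and that \eqref{eq:additive} holds whatever the other groups play. Given $\mathcal{F}_k$, the mean of $m|\cD_G|\one\{(c_k,D_k)=(c,D)\}Y_k$ is therefore within $\xi_G+\gamma^LBH$ of
\[
V^G_{\pi_t}(S_k)+\sum_{i\in D}\one\{S^i_k=x^i_c\}\,\ell^i(x^i_c,b^i_c).
\]
By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$, the bounds on $\nu^i$ hold and $|y_c(D)-w_0-w(D)|\leq\xi_G+\chi'$ for all $t,G,c,D$.

The solution $(v_0,v)$ of the linear program fits $y_c$ at least as well as $(w_0,w)$. Applying \eqref{eq:design} to their difference gives $\|v-w\|_1\leq4\sqrt h(\xi_G+\chi')$. Set $\hat\ell^i(x,u)=q^i(x,u)/\nu^i(x)$. Summing over $c$ and using $h\leq2g/p$, we obtain
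\[
\sum_{i\in G}\|\hat\ell^i-\ell^i\|\leq\frac{8m\sqrt h}{\sigma}(\xi_G+\chi')\leq\frac{12m\sqrt{g/p}}{\sigma}(\xi_G+\chi').
\]
This proves \eqref{eq:critic} with $\chi=12mn\sqrt g\,\chi'/\sigma$.

\subsection{Analysis of the Actor}

Suppose that \eqref{eq:critic} holds in every iteration, and let $\Delta_t=\gap(\pi_t)$. The function $Q_{\pi_t}-V_{\pi_t}$ is within $\sum_G\xi_G+\sum_i\|\hat\ell^i-\ell^i\|$ of $\sum_i\hat\ell^i$. The joint action $\pi_{t+1}(s)$ maximizes the latter function. Hence
\[
Q_{\pi_t}(s,\pi_{t+1}(s))\geq\max_aQ_{\pi_t}(s,a)-\zeta\quad\text{for all }s,\qquad\zeta:=\kappa\sum_G\xi_G+2\chi .
\]
We now use the standard argument for approximate policy iteration \citep{bertsekas}. The last display implies $V_{\pi_{t+1}}\geq V_{\pi_t}-H\zeta$. Therefore,
\[
V_{\pi_{t+1}}(s)\geq Q_{\pi_t}(s,\pi_{t+1}(s))-\gamma H\zeta\geq\max_aQ_{\pi_t}(s,a)-H\zeta\geq V_*(s)-\gamma\Delta_t-H\zeta,
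\]
that is,
\begin{equation}\label{eq:api}
\Delta_{t+1}\leq\gamma\Delta_t+H\zeta .
\end{equation}

It remains to bound $\sum_G\xi_G$ without using $B$. Let $r^i(x)=\cR^i(x,\pi^i_t(x))$ and $r=\sum_ir^i$. The functions $\bar\cR^i-r^i$ are nonnegative and depend on different coordinates. Thus the sum of their norms equals the norm of their sum, which is at most $n+\|r\|$. Also, $\|r\|\leq2\|V_{\pi_t}\|\leq2(nH+\Delta_t)$. Consequently,
\[
\sum_G\xi_G\leq\theta H\sum_i\|r^i\|\leq\theta H(2n+\|r\|)\leq\theta H(4nH+2\Delta_t).
\]
Substituting into \eqref{eq:api} and using $2\kappa\theta H^2\leq1/(2H)$ gives
\[
\Delta_{t+1}\leq\Bigl(1-\frac1{2H}\Bigr)\Delta_t+4\kappa\theta nH^3+2H\chi .
\]
Since $\Delta_0\leq2BH$, we conclude that
\[
\Delta_T\leq4H^2\chi+2BHe^{-T/(2H)}+\Lambda\sqrt{g/p}\;\Gamma .
\]
With $\chi$ from \eqref{eq:entry}, this is Theorem~\ref{thm:ipi}. For joint probes, the first two terms sum to at most $\epsilon$ for suitable $T,L=\tilde{\mathcal{O}}(H)$ and $K=\mathcal{O}(N_p^2\,gn^2m^4B^2H^6\iota\,\sigma^{-2}\epsilon^{-2})$. This proves Theorem~\ref{thm:probe}. \qed

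\begin{remark}\label{rem:E}
Let $g=1$, and let the rewards lie in $[0,1]$. Then $Q^{\{i\}}_{\pi_t}$ is within $\xi=\gamma H^2\cE$ of its counterpart under the nearest product kernel, which is a function of $(s^i,a^i)$. The analysis of private exploration applies with this function as $\ell^i$ and with the difference as $e$. The first term in \eqref{eq:entry} is then an average of numbers bounded by $2\xi$. Hence \eqref{eq:api} holds with $\zeta=6n\xi+2\chi$, and the floor of Algorithm~\ref{alg:ipi} is at most $6n\gamma H^4\cE$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following form of the simulation lemma. Suppose that $\bar\pi$ is optimal for a kernel $\bar P$ and has value $\bar V$ there. Under $P$, both the Bellman optimality operator and the Bellman operator of $\bar\pi$ move $\bar V$ by at most $\gamma\|(P-\bar P)\bar V\|$. Both are $\gamma$-contractions, so under $P$ we have
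\begin{equation}\label{eq:simulation}
\gap(\bar\pi)\leq2\gamma H\,\|(P-\bar P)\bar V\|.
\end{equation}

\paragraph{The Instances.} Let $\cS^i=\{0,1\}$, $\cA^i=\{\pm1\}$, and $\cR^i(s^i,a^i)=s^i$. Set $y_0=\sqrt{2g\ln(4(M+H))}$, which is less than $g$, and let $\psi(y)=y\,\one\{|y|>y_0\}$. Each $z\in\{\pm1\}^n$ defines a kernel. The next local states are independent, and agent $j\in G$ moves to state $1$ with probability
\[
\frac12+\frac{\psi(\langle z^G,a^G\rangle)}{4g}\in\Bigl[\frac14,\frac34\Bigr].
\]
Thus Assumption~\ref{as:explore} holds with $\tau=1$ and $\sigma=1/4$.

\paragraph{The Decentralization Gap.} Let $\bar P$ be the kernel with $\psi(y)$ replaced by $y$, and consider any task. Under $\bar P$, the groups form separate MDPs, and the Bellman optimality operator preserves additive functions. So the optimal value has the form $\bar V(s)=\text{const}+\sum_jo_js^j$. With $o_G=\sum_{j\in G}o_j$, the Bellman equation reads
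\[
\bar V(s)=\text{const}+\sum_G\sum_{j\in G}\max_{u=\pm1}\Bigl(\cR^j(s^j,u)+\frac{\gamma\,o_G\,z^ju}{4g}\Bigr).
\]
The maximizers form a local policy, and the part of it used by a group depends only on that group's rewards. This defines a rule.

Each maximum is within $|o_G|/(4g)$ of $\bar\cR^j(s^j)$, so $|o_j|\leq2\|\bar\cR^j\|+|o_G|/(2g)$. Summing over $j$ gives $\sum_j|o_j|\leq2n+\frac12\sum_j|o_j|$, that is, $\sum_j|o_j|\leq4n$. Since $|\psi(y)-y|\leq y_0$, we obtain $\|(P-\bar P)\bar V\|\leq ny_0/g$. By \eqref{eq:simulation}, $\Gamma\leq2\gamma nHy_0/g$, which implies the stated bound on $\Gamma$.

\paragraph{The Gap of the Learner.} Draw $z$ uniformly. Run the learner, and then execute its output from a fixed state $s$, with joint actions $A_0,A_1,\dots$. Always playing $z$ is optimal, so
\[
\E\bigl[V_*(s)-V_{\hat\pi}(s)\bigr]=\frac14\sum_G\sum_{t\geq0}\gamma^{t+1}\Bigl(g-\E\,\psi(\langle z^G,A^G_t\rangle)\Bigr).
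\]
Fix $G$, and call an action \emph{revealing} if $|\langle z^G,a^G\rangle|>y_0$. Consider a second run in which $\psi$ is replaced by $0$ for this group. In that run, all actions are independent of $z^G$. By Hoeffding's inequality, each one is revealing with probability at most $2e^{-y_0^2/(2g)}=1/(2(M+H))$.

The two runs can be coupled to agree up to and including the first revealing action. A union bound over the $M$ queries and $A_0,\dots,A_t$ gives
\[
\E\,\psi(\langle z^G,A^G_t\rangle)\leq\frac{g\,(M+t+1)}{2(M+H)} .
\]
Since $\sum_t\gamma^{t+1}(M+t+1)=\gamma H(M+H)$, the expected loss is at least $\gamma nH/8$. Some fixed $z$ has at least this loss. \qed

\section{Properties of the Decentralization Gap and Examples}

\subsection{Proofs of Proposition~\ref{prop:compare} and Corollary~\ref{cor:exact}}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let each agent play an optimal policy for its own factor of the nearest product kernel $\hat P$. This is a rule. Its value $\hat V$ under $\hat P$ satisfies $\|\hat V\|\leq nH$, so $\|(P-\hat P)\hat V\|\leq2nH\cE$. The first claim follows from \eqref{eq:simulation}.

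The inequality $\Gamma_0\leq\Gamma$ is immediate. For the remaining inequality, take a task and define $\tilde\cR^i=\max\{\cR^i,\bar\cR^i-2nH\}$. Call an action \emph{clipped} if this changes its reward. The new reward is a task, so its optimal value $\tilde V_*$ has norm at most $nH$. Replacing the clipped components of a joint action, if there are any, by myopic ones gains at least $2nH$ immediately and loses at most $2\gamma nH$ later. So the replacement does not decrease $\tilde Q_*$. It follows that $\tilde V_*=V_*$, and that $\tilde Q_*=Q_*$ on joint actions without clipped components.

The rewards $(\tilde\cR^i+3nH)/(4nH)$ lie in $[0,1]$. Apply to them a rule with gap at most $\Gamma'$, where $\Gamma'>\Gamma_0$ is arbitrary. As in \eqref{eq:onestep}, its first action $A$ satisfies $\E[V_*(s)-\tilde Q_*(s,A)]\leq4nH\Gamma'$ for all $s$. After the replacement, the same bound holds for $Q_*$. Repeating this modified first step with a fresh seed at each time defines a rule with gap at most $4nH^2\Gamma'$.
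\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Statement (1) implies (2) by Proposition~\ref{prop:compare}, and (2) implies (3) by Theorem~\ref{thm:structure}. Assume (3). If a local policy $\pi'$ agrees with $\pi$ on $G$, then $Q^G_\pi(s,\pi'(s))=V^G_\pi(s)$ for all $s$, so $V^G_{\pi'}=V^G_\pi$. Thus $Q^G_\pi$ is determined by the policies and the rewards of the agents in $G$.

By (3), a greedy update of these policies is local. Policy iteration within $G$ therefore stops at local policies for which $Q^G_\pi\leq V^G_\pi$. Doing this in every group defines a rule whose policy satisfies $Q_\pi\leq V_\pi$. Such a policy is optimal, which proves (1).
\end{proof}

\subsection{Details of the Examples}\label{app:examples}

\paragraph{Example~\ref{ex:weather}.} Let all agents play $0$. The event that agents $2,\dots,n$ all move to state $0$ has probability $1$ if $s^1=0$ and probability $2^{1-n}$ if $s^1=1$. Under a product kernel, its probability does not depend on $s^1$. Hence $\cE\geq\frac12(1-2^{1-n})\geq\frac14$.

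Under a local policy, the value of agent $i\geq2$ has the form $v(s^i)+v'(s^1)$, because $P_\pi$ preserves such functions. Its advantage is $\cR^i(s^i,a^i)+\frac\gamma2v(a^i)$ minus the same expression at $a^i=\pi^i(s^i)$. The advantage of agent $1$ is a difference of its immediate rewards. By Corollary~\ref{cor:exact}, $\Gamma=0$.

Now let $\cR^1=0$, and for $i\geq2$ let $\cR^i(x,u)=\frac12(x+\alpha(1-u))$ with $\alpha=\gamma/2+\gamma^2/16$. The state $s^i$ does not affect any transition. Playing $1$ instead of $0$ therefore changes the return by $\gamma/4-\alpha/2=-\gamma^2/32$, and action $0$ is optimal.

IQL converges to the optimal $Q$-function of the local MDP obtained by averaging the kernel under the stationary distribution of the behavior policy \citep[Appendix A.1]{jin}. Under uniform actions, the chain is irreducible and aperiodic, and in stationarity $s^i=s^1$ with probability $\frac12\cdot\frac12+\frac12\cdot\frac34=\frac58$. By symmetry, the averaged probability of moving from $(x,u)$ to state $1$ is $\frac u2+\frac3{16}+\frac x8$.

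In this local MDP, the difference $o$ between the optimal values of states $1$ and $0$ solves $o=\frac12+\frac{\gamma o}{8}$, so $o=4/(8-\gamma)$. The $Q$-value of action $1$ exceeds that of action $0$ by $(\gamma o-\alpha)/2>0$. Hence all agents $i\geq2$ learn to play $1$, and the gap is $(n-1)\gamma^2H/32$.

\paragraph{Example~\ref{ex:influence}.} If $V$ is additive, then $(PV)(s,a)$ is a sum of functions of the pairs $(s^i,a^i)$. So the Bellman operator of any local policy $\pi$ preserves additive functions. Hence $V_\pi$ is additive, and $Q_\pi-V_\pi$ is a sum of local terms. Corollary~\ref{cor:exact} with $g=n$ gives $\Gamma=0$.

\end{document}
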